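\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\BCal}{\mathcal{B}}
\newcommand{\QJ}{Q_{\mathrm J}}
\newcommand{\QB}{Q_{\mathrm B}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rms}{rms}

\title{\bf Deep Convex Compositions Have Worst-Case Jacobian Sample Complexity $\Theta(N+N^{7/8}\sqrt{\kappa})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

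\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function given as a composition of $K$ levels. Each level is an average of Lipschitz, smooth, possibly nonconvex maps, and there are $N\ge2$ maps in total. Let $\kappa=\ell D^2/\epsilon$, where $\ell$ is the smoothness bound supplied by the chain rule, $D$ bounds the distance to a minimizer and $\epsilon$ is the accuracy. Suppose that one sample returns the value and Jacobian of one map. In the worst case over dimensions, level sizes and Lipschitz constants, the optimal expected number of samples is $\Theta(N+N^{7/8}\sqrt\kappa)$ for every depth $K\ge\sqrt N$. Variance reduction therefore improves on the bound $O(N+N\sqrt\kappa)$ of accelerated gradient descent even for a chain of $N$ maps with no averaging, but it cannot reach the exponent $3/4$ known for finite sums. For $2\le K\le\sqrt N$ the complexity is $N+K^{1/4}N^{3/4}\sqrt\kappa$ up to a factor $O(\sqrt{\log N})$. If samples return vector--Jacobian products in place of Jacobians, the latter formula holds at every depth $K\ge2$, and accelerated gradient descent is optimal for chains.
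\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the multi-level convex composition model
\begin{equation}\label{prob}
\min_{\x\in X}\ \Phi(\x)=F(\x)+r(\x),\qquad F=f_K\circ\cdots\circ f_1,\qquad f_k=\frac1{n_k}\sum_{j=1}^{n_k}f_{k,j}.
\end{equation}
The components $f_{k,j}:\br^{d_{k-1}}\to\br^{d_k}$ are smooth and Lipschitz, $d_K=1$, the function $r$ is convex, and $X$ is closed and convex. We assume that $F$ is convex on $X$, but require no convexity of the levels or their components. Let $N=n_1+\cdots+n_K$. The case $K=1$ is a convex sum of nonconvex functions. The case $K=2$ is the model of Lin, Fan, Wang and Jordan~\cite{Lin}, motivated by policy evaluation and mean-variance optimization. At the other extreme is the \emph{chain}, $K=N$. An example is a simulator
\[
\y_0=\x,\qquad \y_k=f_k(\y_{k-1})\quad(1\le k<N),\qquad F(\x)=f_N(\y_{N-1}),
\]
whose initial state and parameters $\x$ are tuned over a region where the terminal cost is convex.

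An exact gradient costs $O(N)$ component evaluations. Accelerated gradient descent (AGD)~\cite{Nesterov} therefore uses $O(N+N\sqrt\kappa)$ samples, where $\kappa=\ell D^2/\epsilon$ and $\ell$ is the chain-rule constant in~\eqref{eq:ell}. For $K=1$, Katyusha~X~\cite{AllenZhu} lowers $N\sqrt\kappa$ to $N^{3/4}\sqrt\kappa$. Zhou and Gu~\cite{ZhouGu} proved this optimal for linear-span methods under average smoothness. For $K=2$, building on~\cite{Lian}, Lin et al.~\cite{Lin} asked for the optimal dependence on $N$ and obtained $O(N\log(1/\epsilon)+\epsilon^{-3})$. Xu and Xu~\cite{XuXu} reduced the last term to $\epsilon^{-2.5}$. Both papers left the lower bound open.

For general $K$, Zhang and Xiao~\cite{ZhangXiao} find $\epsilon$-stationary points with $O(N+K^4\sqrt N\epsilon^{-2})$ samples. Jiang et al.~\cite{Jiang} obtain $O(\epsilon^{-2})$ for convex objectives under bounded variance, with constants that depend on $K$. These methods visit every level in every iteration, and their savings come from subsampling within a level. A chain offers no such savings. This leads to the following form of the question in~\cite{Lin}:
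\begin{quote}
\textsf{\emph{What is the optimal dependence on $N$ when the depth of a convex composition may grow with $N$?}}
\end{quote}
We answer it with upper and lower bounds for arbitrary randomized algorithms; see Table~\ref{tab}. As in~\cite{Lin}, a sample may be a full Jacobian and smoothness is measured by $\ell$. The worst case is taken over dimensions, level sizes and Lipschitz constants. Up to a factor $O(\sqrt{\log N})$, the coefficient of $N^{3/4}\sqrt\kappa$ grows like $K^{1/4}$ until $K=\sqrt N$. From there on the complexity is $\Theta(N+N^{7/8}\sqrt\kappa)$, with no logarithmic gap. If only backpropagation through a component is available, the growth continues until $K=N$. We also show how the Jacobian bound changes when the product of the Lipschitz constants is prescribed.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:sample} states the bounds, and Section~\ref{sec:hard} constructs the hard instances. All proofs are in the Appendix.

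\begin{table}[t]
\centering\small
\caption{Sample complexity for convex $F$. The symbol $\tilde\Theta$ hides a gap of at most $O(\sqrt{\log N})$.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
 & Depth & Sample complexity\\ \hline
AGD~\cite{Nesterov} & any & $O(N+N\sqrt\kappa)$\\ \hline
Katyusha X~\cite{AllenZhu} & $K=1$ & $O(N+N^{3/4}\sqrt\kappa)$\\ \hline
SCVRG~\cite{Lin} & $K=2$ & $O(N\log(1/\epsilon)+\epsilon^{-3})$\\ \hline
Xu and Xu~\cite{XuXu} & $K=2$ & $O(N\log(1/\epsilon)+\epsilon^{-2.5})$\\ \hline
\textbf{This paper}, Jacobians & $2\le K\le\sqrt N$ & $\tilde\Theta(N+K^{1/4}N^{3/4}\sqrt\kappa)$\\ \hline
\textbf{This paper}, Jacobians & $\sqrt N\le K\le N$ & $\Theta(N+N^{7/8}\sqrt\kappa)$\\ \hline
\textbf{This paper}, backpropagation & $2\le K\le N$ & $\tilde\Theta(N+K^{1/4}N^{3/4}\sqrt\kappa)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\partial f$ is the Jacobian of $f$. For a random vector $\xi$, let $\rms(\xi)=(\BE\|\xi\|^2)^{1/2}$; its variance is $\BE\|\xi-\BE\xi\|^2$. The map $\Pi_{\y,\rho}$ projects onto the ball with center $\y$ and radius $\rho$. The constants $c,C$, and those hidden in our $O,\Omega,\Theta$ bounds, are absolute. In particular, they do not depend on $K$. We assume $N\ge2$.

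\textbf{Goal.} Starting from $\x^0\in X$ with $r(\x^0)<\infty$, we seek an approximate global minimizer.
\begin{definition}
A random point $\hat\x\in X$ is \emph{$\epsilon$-optimal} if $\BE[\Phi(\hat\x)]\le\min_X\Phi+\epsilon$.
\end{definition}
\begin{assumption}\label{as:convex}
The set $X$ is closed and convex, $F$ is convex on $X$, and $r$ is closed and convex with a computable proximal map on $X$. Some minimizer $\x^*$ satisfies $\|\x^0-\x^*\|\le D$.
\end{assumption}
\begin{assumption}\label{as:smooth}
There are known constants $L_k>0$ and $\ell_k\ge0$ such that, for all $k,j$ and $\y,\y'\in\br^{d_{k-1}}$,
\[
\|f_{k,j}(\y)-f_{k,j}(\y')\|\le L_k\|\y-\y'\|,\qquad
\|\partial f_{k,j}(\y)-\partial f_{k,j}(\y')\|\le\ell_k\|\y-\y'\|.
\]
\end{assumption}
The chain rule bounds the Lipschitz constants of $F$ and $\nabla F$ by
\begin{equation}\label{eq:ell}
L=L_1\cdots L_K,\qquad \ell=\sum_{k=1}^K\ell_k\,(L_1\cdots L_{k-1})^2\,(L_{k+1}\cdots L_K).
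\end{equation}
For $K=2$, $\ell$ is the constant $L_f\ell_g+L_g^2\ell_f$ of~\cite{Lin}. We put
\[
\kappa=\ell D^2/\epsilon,\qquad \nu=LD/\epsilon,\qquad K_*=\min\{K,\sqrt N\}.
\]
\begin{definition}\label{def:Q}
A \emph{Jacobian sample} returns $f_{k,j}(\y)$ and $\partial f_{k,j}(\y)$ for a chosen $(k,j,\y)$. A \emph{backpropagation sample} returns $f_{k,j}(\y)$ and $\partial f_{k,j}(\y)^\top\w$ for a chosen $(k,j,\y,\w)$. An algorithm knows all data except the components. It may be randomized and may query anywhere.

Let $\QJ(N,K,\kappa)$ be the infimum of all $Q$ such that some algorithm finds an $\epsilon$-optimal point, with at most $Q$ Jacobian samples in expectation, on every instance that satisfies Assumptions~\ref{as:convex} and~\ref{as:smooth} and has $K$ levels, $N$ components and $\ell D^2/\epsilon\le\kappa$. Define $\QB(N,K,\kappa)$ in the same way for backpropagation samples.
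\end{definition}
By enlarging $\ell_K$ we may take $\ell D^2/\epsilon=\kappa>0$. For the upper bounds we also normalize. With $A_k=L_1\cdots L_k$, replace $f_{k,j}(\y)$ by $f_{k,j}(A_{k-1}\y)/A_k$, and divide $r$ and $\epsilon$ by $L$. The new Jacobians have Lipschitz constants $\ell_kA_{k-1}^2/A_k$, whose sum is $\ell/L$. This leaves $\kappa$ and $\nu$ unchanged. Hence, in the algorithm and its analysis,
\begin{equation}\label{eq:normal}
L_1=\cdots=L_K=1,\qquad \ell=\ell_1+\cdots+\ell_K.
\end{equation}

\section{Algorithm}\label{sec:alg}
An \emph{exact pass} at $\x$ uses at most $2N$ samples to compute
\[
\y_0=\x,\quad \y_k=f_k(\y_{k-1}),\qquad \w_K=1,\quad \w_{k-1}=\partial f_k(\y_{k-1})^\top\w_k.
\]
Thus $\w_0=\nabla F(\x)$. Each epoch makes an exact pass at a reference point $\tilde\x$ and stores the results $\tilde\y_k,\tilde\w_k$. With Jacobian samples it also stores $J_k=\partial f_k(\tilde\y_{k-1})$.

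We give two estimators of $\nabla F(\x)$. Write $\rho=\|\x-\tilde\x\|$. Both run forward from $\hat\y_0=\x$, then backward from $\hat\w_K=1$, and return $\hat\w_0$. Below, $\ACal_k$ and $\BCal_k$ are mutually independent multisets of independent uniform indices in $\{1,\dots,n_k\}$.

\textbf{Sampling every level.} Take $|\ACal_k|=|\BCal_k|=a\ge2$ and set
\begin{equation}\label{est:all}
\begin{aligned}
\hat\y_k&=\tilde\y_k+\frac1a\sum_{j\in\ACal_k}\big(f_{k,j}(\hat\y_{k-1})-f_{k,j}(\tilde\y_{k-1})\big),\\
\hat\w_{k-1}&=\tilde\w_{k-1}+\frac1a\sum_{j\in\BCal_k}\big(\partial f_{k,j}(\hat\y_{k-1})^\top\hat\w_k-\partial f_{k,j}(\tilde\y_{k-1})^\top\tilde\w_k\big).
\end{aligned}
\end{equation}
This costs $4Ka$ backpropagation samples. The variances of the levels telescope, so the error bound does not grow with $K$ (Lemma~\ref{lem:all}).

\textbf{Skipping levels.} Given a budget $b\ge1$, let $|\ACal_k|$ and $|\BCal_k|$ be Poisson with mean $\mu_k=b\ell_k/\ell$. Define the Taylor remainder
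\[
R_{k,j}(\y)=f_{k,j}(\y)-f_{k,j}(\tilde\y_{k-1})-\partial f_{k,j}(\tilde\y_{k-1})(\y-\tilde\y_{k-1}),
\]
and set
\begin{equation}\label{est:skip}
\begin{aligned}
\hat\y_k&=\Pi_{\tilde\y_k,\rho}\Big(\tilde\y_k+J_k(\hat\y_{k-1}-\tilde\y_{k-1})+\frac1{\mu_k}\sum_{j\in\ACal_k}R_{k,j}(\hat\y_{k-1})\Big),\\
\hat\w_{k-1}&=\Pi_{0,1}\Big(J_k^\top\hat\w_k+\frac1{\mu_k}\sum_{j\in\BCal_k}\partial R_{k,j}(\hat\y_{k-1})^\top\hat\w_k\Big).
\end{aligned}
\end{equation}
If $\ell_k=0$, the remainders vanish and the sums are omitted. The expected cost is at most $4b$ Jacobian samples, whatever the depth.

\textbf{Removing the bias.} Let $I=\lceil\log_2N\rceil$, $G_0=\nabla F(\tilde\x)$ and $G_I=\nabla F(\x)$, the latter computed by an exact pass. We define weights $H_i$ for $0\le i\le I$, and estimators $G_i$ for $0<i<I$, in terms of $b=2^i$.
\begin{itemize}
\item \emph{Jacobian samples.} Let $H_i=\min\{K,\sqrt b\}$. If $b<K^2$, $G_i$ is~\eqref{est:skip} with budget $b$. Otherwise it is~\eqref{est:all} with $a=1+\lceil b/K\rceil$.
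\item \emph{Backpropagation samples.} Let $H_i=\min\{K,b\}$. If $b<K$, then $G_i=G_0$. Otherwise $G_i$ is~\eqref{est:all} with $a=1+\lceil b/K\rceil$.
\end{itemize}
Put $\Gamma=\sum_{i=1}^I\sqrt{H_i}$ and $p_i=\sqrt{H_i}/(2^i\Gamma)$, so that $\sum_{i=1}^Ip_i\le1/2$. The final estimator is
\begin{equation}\label{est:v}
\sv=\begin{cases}G_0+(G_i-G_{i-1})/p_i&\text{with probability }p_i,\quad1\le i\le I,\\ G_0&\text{otherwise.}\end{cases}
\end{equation}
Only the selected pair is computed. Algorithm~\ref{alg} uses $\sv$ inside an accelerated loop, and each inner update is one proximal step.

\begin{algorithm}[t]
\caption{Variance reduction across levels}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\bar\x^0=\z^0=\x^0$, number of epochs $S$, parameters $\alpha_s\in(0,1]$ and $\sigma_s\ge\ell$.
\FOR{$s=1,\dots,S$}
\STATE Make an exact pass at $\tilde\x=(1-\alpha_s)\bar\x^{s-1}+\alpha_s\z^{s-1}$.
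\STATE Set $\su_0=\z^{s-1}$ and $\lambda_s=2\sigma_s/\sqrt N$.
\FOR{$t=1,\dots,N$}
\STATE Draw a fresh estimate $\sv_t$ from~\eqref{est:v} at $\x=(1-\alpha_s)\bar\x^{s-1}+\alpha_s\su_{t-1}$.
\STATE $\su_t=\argmin_{\su\in X}\big\{\langle\sv_t,\su\rangle+r(\su)+\frac{\alpha_s\lambda_s}2\big(\|\su-\su_0\|^2+(N+t-1)\|\su-\su_{t-1}\|^2\big)\big\}$.
\ENDFOR
\STATE Set $\z^s=\su_N$ and $\bar\x^s=(1-\alpha_s)\bar\x^{s-1}+\frac{\alpha_s}N\sum_{t=1}^N\su_t$.
\ENDFOR
\STATE \textbf{Output:} $\bar\x^S$.
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Estimator~\eqref{est:all} is a multi-level, vector-product form of compositional SVRG~\cite{Lian,Lin}. Random layer skipping appears in stochastic depth~\cite{Huang}, sampled Taylor remainders in randomized ODE solvers~\cite{Heinrich}, and projected estimators in~\cite{Jiang}. Formula~\eqref{est:v} is randomized multilevel debiasing~\cite{RheeGlynn}, which was applied to compositions in~\cite{Blanchet}. The two loops follow gradient sliding~\cite{Lan}, with the balance of parameters that gives $N^{3/4}$ in~\cite{AllenZhu}. The new parts of the upper bound are the two depth-independent error estimates, Lemmas~\ref{lem:all} and~\ref{lem:skip}.

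\section{Sample Complexity}\label{sec:sample}
We first bound the cost of Algorithm~\ref{alg}.
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:smooth} hold, normalize as in~\eqref{eq:normal}, and choose
\[
\alpha_s=\frac2{s+1},\qquad\sigma_s=5\Gamma\ell,\qquad S=\Big\lceil\big(40\,\Gamma\kappa/\sqrt N\big)^{1/2}\Big\rceil.
\]
Then Algorithm~\ref{alg} returns an $\epsilon$-optimal point with at most $20NS$ samples in expectation. Consequently,
\begin{align*}
\QJ(N,K,\kappa)&=O\Big(N+K_*^{1/4}N^{3/4}\sqrt{\kappa\log(2N/K_*^2)}\Big),\\
\QB(N,K,\kappa)&=O\Big(N+K^{1/4}N^{3/4}\sqrt{\kappa\log(2N/K)}\Big).
\end{align*}
\end{theorem}
Apart from the logarithms, neither bound can be improved.
\begin{theorem}\label{thm:lower}
For all $2\le K\le N$ and $\kappa>0$,
\[
\QJ(N,K,\kappa)=\Omega\big(N+K_*^{1/4}N^{3/4}\sqrt\kappa\big),\qquad
\QB(N,K,\kappa)=\Omega\big(N+K^{1/4}N^{3/4}\sqrt\kappa\big).
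\]
In particular, $\QJ(N,K,\kappa)=\Theta(N+N^{7/8}\sqrt\kappa)$ for every $K\ge\sqrt N$, and $\QB(N,N,\kappa)=\Theta(N+N\sqrt\kappa)$.
\end{theorem}
\begin{remark}
The bound of~\cite{Lin} separates $N$ from the polynomial dependence on $\epsilon$. Such a separation is possible uniformly in the depth. With Jacobian samples $\Gamma=O(N^{1/4})$ for every $K$, so Young's inequality gives
\[
\QJ=O(N+N^{7/8}\sqrt\kappa)=O(N+\kappa^4).
\]
No exponent $p<4$ works at all depths, even with polylogarithmic factors. Indeed, at $K=N$ and $\kappa=N^{1/p}$ the lower bound is $N^{7/8+1/(2p)}$. With backpropagation samples, no bound $O(N+\kappa^p)$ holds at all depths.
\end{remark}
\begin{remark}
The theorems count samples, not arithmetic: estimator~\eqref{est:skip} stores the matrices $J_k$ and multiplies by them. Our comparison with AGD is in terms of the chain-rule constant $\ell$, which can exceed the true smoothness constant of $F$. The lower bounds allow high dimension and let $L$ depend on $N$ and $\epsilon$.
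\end{remark}
The next theorem treats a prescribed value of $L$.
\begin{theorem}\label{thm:refined}
Consider instances that satisfy Assumptions~\ref{as:convex} and~\ref{as:smooth}, have given values of $\kappa$ and $\nu$, and have $X$ contained in the ball of radius $D$ about $\x^0$.
\begin{enumerate}
\item[(a)] At every depth, an $\epsilon$-optimal point can be found with an expected number of Jacobian samples
\[
O\Big(N+N^{3/4}(\kappa\log N)^{1/2}+N^{6/7}\big(\kappa^2\nu^{-1}\log N\big)^{2/7}\Big).
\]
\item[(b)] If $K\ge\sqrt N$ and $\tau_0=\min\{\nu^2,\,N^{-1/7}(\kappa^2/\nu)^{2/7}\}$ exceeds an absolute constant, then $\Omega(N\tau_0)$ Jacobian samples are necessary in the worst case.
\end{enumerate}
\end{theorem}
\begin{remark}
Let $K\ge\sqrt N$ and $\kappa\ge C\sqrt N$. On the range $N^{-1/16}\kappa^{1/4}\le\nu\le N^{3/8}\kappa^{1/4}$, the two parts give the complexity $\tilde\Theta(N^{6/7}(\kappa^2/\nu)^{2/7})$. This decreases from $N^{7/8}\sqrt\kappa$ to $N^{3/4}\sqrt\kappa$ across the range. For larger $\nu$, which includes $\epsilon\to0$ with all other parameters fixed, part~(a) gives the finite-sum rate up to $O(\sqrt{\log N})$. We do not prove a matching lower bound there. The exponents $2/7$ and $6/7$ are familiar from second-order optimization~\cite{Monteiro,Tsedenov}, although no second derivatives are used here.
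\end{remark}

\section{Hard Instances}\label{sec:hard}
The objective is a smoothed maximum of hidden linear forms, as in~\cite{Guzman}. Random directions, flat regions and a cutoff on the queries are standard tools against randomized algorithms~\cite{Woodworth,Carmon}. Hiding each stage in many components is used for nonconvex sums in~\cite{Peng}. Our construction uses the composition itself: the inner components each append one piece of a key, and the last level reveals the next direction only when shown at least half of the pieces. Along an exact pass this test has no effect on the output, so $F$ remains convex.

Fix an integer $\tau\ge1$, a number $0<\omega\le\sqrt K$ and a large dimension $q$. Put
\[
P=N-1,\qquad T=2\tau+2,\qquad R=3T^{3/2},\qquad\eta=\omega/P,\qquad\delta=\omega/\sqrt P\le\sqrt2.
\]
The variable is $\x=(\x_1,\dots,\x_T)$ with $\x_t\in\br^q$. Take $X=\{\|\x\|\le R\}$, $\x^0=0$ and $r=0$.

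Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The cutoff $\chi(\xi)=(1-\psi(\|\xi\|/(2R)))\xi$ is the identity for $\|\xi\|\le R$. It satisfies $\|\chi(\xi)\|\le2R$ and has first and second derivatives of norm $O(1)$.

Draw independent uniform unit vectors $\e_t\in\br^q$ and Haar orthogonal matrices $U_{t,j}$, for $t\le T$ and $j\le P$. Set
\[
\e_{t,j}=U_{t,j}\e_t,\qquad c_t(\x)=\langle\e_t,\chi(\x_t)\rangle.
\]
All the vectors $\e_t$ and $\e_{t,j}$ are independent and uniform. We call the $\e_{t,j}$ \emph{keys}.

\textbf{Inner levels.} Instance J is used for Jacobian samples, and instance B for backpropagation samples. For $j\le P$ define
\[
g_j(\x)=\big(\psi(c_t(\x))\,\e_{t,j}\big)_{t\le T}\quad\text{(instance J)},\qquad
g_j(\x)=\big(U_{t,j}\x_t\big)_{t\le T}\quad\text{(instance B)}.
\]
Split $\{1,\dots,P\}$ into $K-1$ nonempty groups of sizes $n_k\le2P/(K-1)$, and index the components of level $k$ by group $k$. Component $j$ copies its input and appends one block for each member of its group. Block $j$ is $n_k\eta g_j(\x)$ and the other new blocks are zero. After $K-1$ levels the exact state is therefore $(\x,\z)$ with $\z_j=\eta g_j(\x)$. We write $\z_j=(\z_{j,t})_{t\le T}$.

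\textbf{Last level.} With $\pi$ ranging over the probability simplex in $\br^T$, let
\[
M(c)=\max_\pi\Big\{-\sum_{t=1}^T\pi_t(c_t+4t)-\tfrac12\|\pi\|^2\Big\}.
\]
Let $\theta(u)=u\,(1-\psi(2|u|/\delta))$. Thus $\theta(u)=u$ for $|u|\le\delta/4$ and $\theta(u)=0$ for $|u|\ge\delta/2$. Define $o_0=1$ and
\[
o_t(\z)=\psi\Big(\frac1P\sum_{j=1}^P\psi\big(\langle\e_{t,j},\chi(\z_{j,t}/\eta)\rangle\big)\Big),\qquad
\hat c_t=c_t(\x)-\big(1-o_{t-1}(\z)\big)\theta(c_t(\x)).
\]
Level $K$ has the single component $f_K(\x,\z)=M(\hat c_1,\dots,\hat c_T)$.

The origin of the exponent can now be seen. In instance J the inner levels have total curvature $O(\omega)$. A complete key has length $\delta\approx\omega/\sqrt N$, and testing it uses curvature $O(\sqrt N/\omega)$. These costs balance at $\omega=N^{1/4}$. In instance B the inner levels are linear, so only the restriction $\omega\le\sqrt K$ remains. That restriction keeps the product of their Lipschitz constants bounded.

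\section{Conclusions}
Measured by the chain-rule constant, the worst-case sample complexity of convex composition optimization grows with the fourth root of the depth, up to a factor $O(\sqrt{\log N})$. Full Jacobians stop this growth at depth $\sqrt N$, where the complexity becomes $\Theta(N+N^{7/8}\sqrt\kappa)$. Vector--Jacobian products do not stop it. We have not settled whether the logarithms in Theorem~\ref{thm:upper} can be removed uniformly in $K$, or what the complexity is when the levels have small dimension.

\section*{Appendix}
Lemmas~\ref{lem:pert}--\ref{lem:epoch} use the normalization~\eqref{eq:normal}. We write $\y_k,\w_k$ for the exact pass at $\x$. Given any points $\hat\y_0,\dots,\hat\y_{K-1}$, define the exact backward recursion along them:
\[
\w'_K=1,\qquad\w'_{k-1}=\partial f_k(\hat\y_{k-1})^\top\w'_k.
\]
All of $\w_k,\tilde\w_k,\w'_k$ have norm at most $1$, and $\|\y_k-\tilde\y_k\|\le\rho$.

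\begin{lemma}\label{lem:pert}
We have $\|\w_0'-\nabla F(\x)\|\le\min\{2,\ \sum_k\ell_k\|\hat\y_{k-1}-\y_{k-1}\|\}$. Also, $\nabla F$ is $\ell$-Lipschitz.
\end{lemma}
\begin{proof}
The bound $2$ is immediate. For the other bound, sum
\[
\|\w'_{k-1}-\w_{k-1}\|\le\|\w'_k-\w_k\|+\ell_k\|\hat\y_{k-1}-\y_{k-1}\|
\]
over $k$. Taking $\hat\y_k=\tilde\y_k$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:all}
Estimator~\eqref{est:all} satisfies $\rms(\hat\w_0-\nabla F(\x))\le2\ell\rho/\sqrt{a-1}$.
\end{lemma}
\begin{proof}
Let $\bar\xi$ be the average of $a$ independent copies of a vector $\xi$ with $\|\xi\|\le m$ and variance $V$. Then $\BE\|\bar\xi\|^2=\BE\|\xi\|^2-V+V/a$. Hence
\begin{equation}\label{eq:loss}
\|\bar\xi\|\le m,\qquad(a-1)\,\BE\|\bar\xi-\BE\xi\|^2\le m^2-\BE\|\bar\xi\|^2.
\end{equation}
Apply this conditionally at forward step $k$, with $m=\|\hat\y_{k-1}-\tilde\y_{k-1}\|$ and $\bar\xi=\hat\y_k-\tilde\y_k$. We obtain $\|\hat\y_k-\tilde\y_k\|\le\rho$ and, by telescoping,
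\[
\sum_k\BE\|\hat\y_k-f_k(\hat\y_{k-1})\|^2\le\frac{\rho^2}{a-1}.
\]
The vector $\hat\y_k-f_k(\hat\y_{k-1})$ has conditional mean zero, and $f_k$ is $1$-Lipschitz. Therefore
\[
\BE\|\hat\y_k-\y_k\|^2\le\BE\|\hat\y_{k-1}-\y_{k-1}\|^2+\BE\|\hat\y_k-f_k(\hat\y_{k-1})\|^2.
\]
Thus $\rms(\hat\y_k-\y_k)\le\rho/\sqrt{a-1}$ for every $k$. Lemma~\ref{lem:pert} and Minkowski's inequality give $\rms(\w'_0-\nabla F(\x))\le\ell\rho/\sqrt{a-1}$.

Now condition on the whole forward pass, and put $\delta_k=\|\hat\w_k-\tilde\w_k\|$. At backward step $k$, \eqref{eq:loss} applies with $m=\delta_k+\ell_k\rho$ and $\|\bar\xi\|=\delta_{k-1}$. Since $\delta_K=0$, we get $\delta_k\le B_k:=\rho\sum_{i>k}\ell_i$. Consequently $m^2\le\delta_k^2+B_{k-1}^2-B_k^2$. Telescoping again gives
\[
\sum_k\BE\|\hat\w_{k-1}-\partial f_k(\hat\y_{k-1})^\top\hat\w_k\|^2\le\frac{B_0^2}{a-1}=\frac{\ell^2\rho^2}{a-1}.
\]
These errors also have conditional mean zero, and they are propagated by matrices of norm at most $1$. Hence $\rms(\hat\w_0-\w'_0)\le\ell\rho/\sqrt{a-1}$. Adding the two bounds proves the lemma.
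\end{proof}

\begin{lemma}\label{lem:skip}
Estimator~\eqref{est:skip} satisfies
\[
\rms(\hat\w_0-\nabla F(\x))\le\frac{\ell\rho}{\sqrt b}+\min\Big\{2,\frac{\ell^2\rho^2}{2\sqrt b}\Big\}\le\min\Big\{\frac{2\ell\rho}{b^{1/4}},\ \frac{\ell\rho(1+\ell\rho)}{\sqrt b}\Big\}.
\]
\end{lemma}
\begin{proof}
A sum of Poisson$(\mu)$ many independent copies of $\xi$, divided by $\mu$, has mean $\BE\xi$ and variance $\BE\|\xi\|^2/\mu$. The projections ensure $\|\hat\y_{k-1}-\tilde\y_{k-1}\|\le\rho$ and $\|\hat\w_k\|\le1$. Therefore
\[
\|R_{k,j}(\hat\y_{k-1})\|\le\ell_k\rho^2/2,\qquad\|\partial R_{k,j}(\hat\y_{k-1})^\top\hat\w_k\|\le\ell_k\rho.
\]
Before projection, the forward vector has conditional mean $f_k(\hat\y_{k-1})$ and variance at most $\ell_k\ell\rho^4/(4b)$. The projection fixes $\y_k$ and is nonexpansive, so
\[
\BE\|\hat\y_k-\y_k\|^2\le\BE\|\hat\y_{k-1}-\y_{k-1}\|^2+\ell_k\ell\rho^4/(4b).
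\]
Thus $\rms(\hat\y_k-\y_k)\le\ell\rho^2/(2\sqrt b)$. Lemma~\ref{lem:pert} gives $\rms(\w_0'-\nabla F(\x))\le\min\{2,\ell^2\rho^2/(2\sqrt b)\}$.

Condition on the forward pass. Before projection, the backward vector has conditional mean $\partial f_k(\hat\y_{k-1})^\top\hat\w_k$ and variance at most $\ell_k\ell\rho^2/b$. Its projection fixes $\w'_{k-1}$. The same recursion gives $\rms(\hat\w_0-\w'_0)\le\ell\rho/\sqrt b$, which proves the first inequality. The second follows from $b\ge1$ and $\min\{u,v\}\le\sqrt{uv}$.
\end{proof}

\begin{lemma}\label{lem:debias}
Suppose that $H_i$ is positive and nondecreasing, that $G_i$ costs at most $12\cdot2^i$ samples in expectation, and that
\[
\rms(G_i-\nabla F(\x))\le2A\sqrt{H_i/2^i}\qquad(0\le i\le I).
\]
Then $\sv$ in~\eqref{est:v} has mean $\nabla F(\x)$, variance at most $25\Gamma^2A^2$ and expected cost at most $18$. Both choices in Section~\ref{sec:alg} satisfy these hypotheses with $A=\ell\rho$.
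\end{lemma}
\begin{proof}
The mean telescopes to $G_I=\nabla F(\x)$. Since $G_0$ is deterministic, the variance is at most
\[
\BE\|\sv-G_0\|^2=\sum_{i=1}^I\frac{\BE\|G_i-G_{i-1}\|^2}{p_i}\le4(1+\sqrt2)^2A^2\sum_{i=1}^I\frac{H_i}{2^ip_i}\le25\Gamma^2A^2.
\]
The expected cost is at most $\sum_{i=1}^I18\cdot2^ip_i=18$.

It remains to check the hypotheses. Let $b=2^i$. For $b\ge K$, estimator~\eqref{est:all} costs at most $4K(2+b/K)\le12b$ and has error at most $2\ell\rho\sqrt{K/b}$ by Lemma~\ref{lem:all}. Estimator~\eqref{est:skip} costs at most $4b$ and has error at most $2\ell\rho\,(\sqrt b/b)^{1/2}$ by Lemma~\ref{lem:skip}. Finally, $G_0$ is free and has error at most $\ell\rho$, while $G_I$ is exact and costs at most $2N\le2^{I+1}$.
\end{proof}

For Algorithm~\ref{alg}, define
\[
\Delta_s=\BE[\Phi(\bar\x^s)]-\Phi(\x^*),\qquad E_s=\BE\|\z^s-\x^*\|^2,\qquad m_s=\frac1N\sum_{t=1}^N\BE\|\su_t-\su_0\|^2,
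\]
where the $\su_t$ belong to epoch $s$.

\begin{lemma}\label{lem:epoch}
Suppose that, conditionally on the past, each $\sv_t$ in epoch $s$ is unbiased and has variance at most $\sigma_s^2\alpha_s^2\|\su_{t-1}-\su_0\|^2$. Then
\[
\Delta_s\le(1-\alpha_s)\Delta_{s-1}+\alpha_s^2\lambda_s\,(E_{s-1}-E_s-m_s/4).
\]
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_s$, $\bar\x=\bar\x^{s-1}$, $\beta=\alpha\lambda_s$ and $\gamma_t=\beta(N+t-1)$. The function $h(\su)=F((1-\alpha)\bar\x+\alpha\su)/\alpha$ is convex on $X$ and has an $\alpha\ell$-Lipschitz gradient. Put $\Psi=h+r$ and $\zeta_t=\sv_t-\nabla h(\su_{t-1})$. Convexity and smoothness give
\[
h(\su_t)-h(\x^*)\le\langle\sv_t-\zeta_t,\su_t-\x^*\rangle+\frac{\alpha\ell}2\|\su_t-\su_{t-1}\|^2.
\]
The point $\su_t$ minimizes a $\gamma_{t+1}$-strongly convex function over $X$, so
\begin{align*}
\langle\sv_t,\su_t-\x^*\rangle+r(\su_t)-r(\x^*)\le{}&\frac\beta2\big(\|\x^*-\su_0\|^2-\|\su_t-\su_0\|^2\big)-\frac{\gamma_t}2\|\su_t-\su_{t-1}\|^2\\
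&+\frac{\gamma_t}2\|\x^*-\su_{t-1}\|^2-\frac{\gamma_{t+1}}2\|\x^*-\su_t\|^2.
\end{align*}
Since $\beta N\ge2\alpha\ell$, we have $\gamma_t-\alpha\ell\ge\beta N/2$. Young's inequality yields
\[
-\langle\zeta_t,\su_t-\su_{t-1}\rangle-\frac{\gamma_t-\alpha\ell}2\|\su_t-\su_{t-1}\|^2\le\frac{\|\zeta_t\|^2}{\beta N}.
\]
The right side has expectation at most $\frac\beta4\BE\|\su_{t-1}-\su_0\|^2$, because $\beta^2N=4\alpha^2\sigma_s^2$. Also $\BE\langle\zeta_t,\su_{t-1}-\x^*\rangle=0$. Combine the three displays and average over $t$, using $\gamma_1=\beta N$ and $\gamma_{N+1}=2\beta N$. For $\bar\su=\frac1N\sum_{t=1}^N\su_t$ this gives
\[
\BE[\Psi(\bar\su)-\Psi(\x^*)]\le\beta\,(E_{s-1}-E_s-m_s/4).
\]
By convexity, $\Phi(\bar\x^s)\le\alpha\Psi(\bar\su)+(1-\alpha)r(\bar\x)$ and $\alpha\Psi(\x^*)\le(1-\alpha)F(\bar\x)+\alpha\Phi(\x^*)$. The claim follows.
\end{proof}

The remaining lemmas concern the instances of Section~\ref{sec:hard}, without normalization.

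\begin{lemma}\label{lem:convex}
In both instances, $F(\x)=M(\langle\e_1,\x_1\rangle,\dots,\langle\e_T,\x_T\rangle)$ on $X$, so $F$ is convex on $X$. If $\x\in X$ and $c_{\tau+1}(\x)<1$, then $F(\x)-\min_XF\ge4\tau$.
\end{lemma}
\begin{proof}
The function $M$ is convex, and $-\nabla M(c)$ is the projection of $(-c_t-4t)_t$ onto the simplex. Hence $\|\nabla M\|\le1$ and $\nabla M$ is $1$-Lipschitz. This projection subtracts a common number from all entries and takes positive parts. It therefore vanishes at any entry that is at least $1$ below another. Thus, for $t\ge2$,
\begin{equation}\label{eq:inactive}
\partial M(c)/\partial c_t=0\qquad\text{whenever }c_{t-1}-c_t\le3.
\end{equation}

Let $\x\in X$ and $\z_j=\eta g_j(\x)$. All arguments of $\chi$ then have norm at most $R$. In both instances, $c_t\ge1$ implies $\langle\e_{t,j},\z_{j,t}/\eta\rangle\ge1$ for every $j$, and hence $o_t=1$. So if $\hat c_t\ne c_t$, then $t\ge2$, $|c_t|<\delta/2<1$ and $c_{t-1}<1$.

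Let $c'$ be any point on the segment from $c$ to $\hat c$. Each $c'_i$ lies between $0$ and $c_i$. For every $t$ with $\hat c_t\ne c_t$ we therefore have $c'_{t-1}-c'_t<2$. By~\eqref{eq:inactive}, $M$ is constant on the segment. This proves the formula for $F$.

Finally,
\[
-\min_t(c_t+4t)-\tfrac12\le M(c)\le-\min_t(c_t+4t).
\]
The point with blocks $4(T-t)\e_t$ has squared norm at most $16T^3/3\le R^2$, and value at most $-4T=-8\tau-8$. If $c_{\tau+1}(\x)<1$, then $F(\x)\ge-4\tau-11/2$.
\end{proof}

\begin{lemma}\label{lem:constants}
There is an absolute constant $C_0\ge1$ with the following property. For every $L_0\ge C_0$, Assumption~\ref{as:smooth} holds with constants that do not depend on $q$ or the random choices, whose product $L$ equals $L_0$, and whose chain-rule constant $\ell_0$ satisfies
\[
\ell_0\le C\big(\sqrt N/\omega+L_0\omega\big)\quad\text{in instance J},\qquad\ell_0\le C\sqrt N/\omega\quad\text{in instance B}.
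\]
\end{lemma}
\begin{proof}
Each $g_j$ acts separately on the blocks $\x_t$. So $g_j$ and its Jacobian are $O(1)$-Lipschitz, and in instance B the Jacobian is constant. For $k<K$ we may take $L_k=(1+Cn_k^2\eta^2)^{1/2}$, because the appended block is orthogonal to the copied input. Since
\[
\sum_{k<K}n_k^2\eta^2\le\frac{4\omega^2}{K-1}\le8,
\]
all partial products of these $L_k$ lie in $[1,C]$. In instance J we take $\ell_k=Cn_k\eta$, with sum $C\omega$. In instance B we take $\ell_k=0$.

The $P$ terms in the average defining $o_t$ depend on disjoint blocks. Each has gradient $O(1/\eta)$ and Hessian $O(1/\eta^2)$. As $\delta=\eta\sqrt P$, the average has gradient $O(1/\delta)$ and Hessian $O(1/\delta^2)$, and so does $o_t$. The function $\theta(c_t(\x))$ has value $O(\delta)$, gradient $O(1)$ and Hessian $O(1/\delta)$. By the product rule, $\hat c_t$ has gradient $O(1)$ and Hessian $O(1/\delta)$.

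Different $\hat c_t$ depend on disjoint variables, namely $\x_t$ and $(\z_{j,t-1})_j$. Hence the map $\hat c$ is $O(1)$-Lipschitz and has an $O(1/\delta)$-Lipschitz Jacobian. Since $\|\nabla M\|\le1$ and $\nabla M$ is $1$-Lipschitz, $f_K$ is $O(1)$-Lipschitz and we may take $\ell_K=C/\delta$. Enlarge $L_K$ until $L=L_0$, and substitute in~\eqref{eq:ell}.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $Q=\tau\lceil P/2\rceil$, and let $q$ be sufficiently large in terms of $N,\tau,\omega$. Any algorithm that uses at most $Q$ Jacobian samples of instance J, or at most $Q$ backpropagation samples of instance B, returns $\hat\x$ with $c_{\tau+1}(\hat\x)<1$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Condition on the algorithm's randomness and pad the run to $Q$ queries. Divide them into stages $1,\dots,\tau$ of $\lceil P/2\rceil$ queries each. Define an \emph{ideal run} by changing the components that answer in stage $i$. In $f_K$, replace $\hat c_t$ by $0$ for all $t>i$. In instance J, also replace the blocks $t>i$ of each $g_j$ by $0$. In instance B, leave the inner components unchanged. The modified $f_K$ depends only on $\e_1,\dots,\e_i$ and the keys $\e_{t,j}$ with $t<i$.

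At a query in stage $i$, call $\e_{t,j}$ \emph{hidden} if $t>i$, or if $t=i$ and component $j$ has not yet been queried in this stage. Call the query \emph{bad} if either
\begin{itemize}
\item its $\x$-part has $|c_t(\x)|\ge\delta/4$ for some $t>i$; or
\item it is a query to $f_K$, and $\langle\e_{t,j},\chi(\z_{j,t}/\eta)\rangle\ge1/2$ for some hidden key.
\end{itemize}
Consider a query that is not bad, and let $t>i$. Near the query, $\psi(c_t)=0$ and $\theta(c_t)=c_t$. Fewer than $P/2$ queries precede it in its stage. So, if it is a query to $f_K$, fewer than $P/2$ terms in the average defining $o_{t-1}$ can be nonzero nearby. Hence $o_{t-1}=0$ and $\hat c_t=0$ nearby. The true and ideal answers thus agree. By induction, the true run equals the ideal run whenever the latter has no bad query.

We now bound the probability of a bad query in the ideal run. Given all the matrices, a query in stage $i$ is independent of $\e_t$ for $t>i$. Both $\e_t$ and $U_{t,j}\e_t$ are then uniform. The corresponding inner products have second moment at most $4R^2/q$. The same bound holds for $c_{\tau+1}$ at the ideal output.

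It remains to treat a hidden key $\e_{i,j}$. Stop the ideal run just before the first query to component $j$ in stage $i$, or at the end of that stage if there is none. In instance J, the stopped run is a function of random vectors other than $\e_{i,j}$. The second moment is again at most $4R^2/q$.

In instance B, the stopped run accesses $U=U_{i,j}$ only through at most $2Q$ products $U\xi$ or $U^\top\xi$, all made before stage $i$. Let $W$ be spanned by the inputs of the first kind of product and the outputs of the second kind. The products determine $U$ on $W$. This subspace has dimension at most $2Q$. It is independent of $\e_i$, which is not used before stage $i$.

Condition on these products, on all the $\e_t$ and on all the other matrices. Then $U$ maps $W^\perp$ onto $(UW)^\perp$ by a uniformly random isometry. This is the usual conditioning property of Haar measure, used for example in~\cite{Chewi}: each adaptively chosen product fixes $U$ on at most one new direction, and the remaining law is invariant under rotations of the complement. Every query of the stopped run is determined by the conditioning. For such a query to $f_K$ let $\xi=\chi(\z_{j,t}/\eta)$ with $t=i$, and put $\xi=0$ at all other times. Splitting $\e_i$ along $W$ and $W^\perp$ gives
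\[
\BE\langle U\e_i,\xi\rangle^2\le4R^2\Big(\frac{2Q}q+\frac1{q-2Q}\Big).
\]

There are at most $(Q+1)T(P+1)$ events to exclude. By Chebyshev's inequality, each has probability tending to zero as $q\to\infty$, uniformly over algorithms. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:scale}
Take $q$ as in Lemma~\ref{lem:hidden}. Given $D,\epsilon>0$, rescale the input of level $1$ and the output of level $K$ so that the objective becomes $(\epsilon/\tau)F(R\x/D)$ on the ball of radius $D$. The resulting instances satisfy
\[
\ell D^2/\epsilon\le576\,\tau^2\ell_0,\qquad LD/\epsilon=L_0R/\tau.
\]
An algorithm that is $\epsilon$-optimal on all of them, using the corresponding type of sample, needs more than $\tau N/16$ samples in expectation on at least one.
\end{lemma}
\begin{proof}
By~\eqref{eq:ell}, the scaling multiplies $L$ by $(\epsilon/\tau)(R/D)$ and $\ell$ by $(\epsilon/\tau)(R/D)^2$. Since $8\tau^{3/2}\le R\le24\tau^{3/2}$, the displayed relations follow.

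Suppose that the expected number of samples is always at most $\tau N/16\le Q/4$. By Markov's inequality, the algorithm stops within $Q$ samples with probability at least $3/4$. Apply Lemma~\ref{lem:hidden} to its truncation at $Q$ samples. By Lemma~\ref{lem:convex}, the original algorithm has gap at least $4\epsilon$ with probability at least $1/2$, over its own randomness and the instance. Its expected gap is then at least $2\epsilon$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
At inner step $t$ we have $\rho=\alpha_s\|\su_{t-1}-\su_0\|$. By Lemma~\ref{lem:debias}, Lemma~\ref{lem:epoch} applies with $\lambda_s=\lambda=10\Gamma\ell/\sqrt N$. We have $\alpha_1=1$ and $(1-\alpha_s)/\alpha_s^2\le1/\alpha_{s-1}^2$ for $s\ge2$. Dividing by $\alpha_s^2$ and telescoping gives
\[
\Delta_S\le\alpha_S^2\lambda D^2=\frac{40\,\Gamma\ell D^2}{\sqrt N\,(S+1)^2}\le\epsilon.
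\]
Each epoch costs at most $2N+18N$ samples in expectation. The total is at most $20NS=O(N+\Gamma^{1/2}N^{3/4}\sqrt\kappa)$.

The terms of $\Gamma$ grow geometrically until they reach $\sqrt K$. With backpropagation samples, $O(\log(2N/K))$ terms remain, so $\Gamma=O(\sqrt K\log(2N/K))$. With Jacobian samples and $K\le\sqrt N$, the same argument gives $\Gamma=O(\sqrt K\log(2N/K^2))$. With Jacobian samples and any $K$, we also have $\Gamma\le\sum_{i=1}^I2^{i/4}=O(N^{1/4})$. These estimates give both bounds.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Take $L_0=C_0$. Choose $\omega=\sqrt{K_*}$ in instance J and $\omega=\sqrt K$ in instance B. In the first case $\omega\le\sqrt N/\omega$. So Lemma~\ref{lem:constants} gives $\ell_0\le C\sqrt N/\omega$ in both cases. Put
\[
\tau=\big\lfloor c\,(\kappa\omega/\sqrt N)^{1/2}\big\rfloor
\]
with $c$ small. If $\tau\ge1$, the instances of Lemma~\ref{lem:scale} have $\ell D^2/\epsilon\le\kappa$ and require $\Omega(N\tau)=\Omega(N+\omega^{1/2}N^{3/4}\sqrt\kappa)$ samples.

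If $\tau=0$, then $\omega^{1/2}N^{3/4}\sqrt\kappa=O(N)$, and it suffices to prove an $\Omega(N)$ bound. Use the same arrangement of levels, with $X$ the disc of radius $D$ in $\br^2$, $\eta=1$ and $g_j(\x)=\langle\xi_j,\x\rangle$. Here the $\xi_j$ are independent and uniform on the unit circle. Let $f_K=A\sum_jz_j$ for some $A>0$. All components are linear, so $\ell=0$.

Suppose that the expected number of samples is at most $P/2$. With probability at least $1/2$, some inner component is never queried; let $j$ be the first such index. Given the transcript and the other vectors, $\xi_j$ is still uniform. Let $\mathbf b$ be the sum of those other vectors. The conditional expected gap is at least $AD(\BE\|\mathbf b+\xi_j\|-\|\mathbf b\|)$. The quantity in parentheses is positive and continuous in $\mathbf b$, so it has a positive minimum on $\|\mathbf b\|\le P$. For large $A$ the expected gap exceeds $\epsilon$. This proves the $\Omega(N)$ bound for both types of sample.

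The two $\Theta$ statements follow because the relevant logarithm in Theorem~\ref{thm:upper} then equals $\log2$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:refined}.}
(a) Normalize as in~\eqref{eq:normal}. In~\eqref{est:v}, use estimator~\eqref{est:skip} for every $0<i<I$ and take all $H_i=1$, so that $\Gamma=I$. By Lemma~\ref{lem:skip}, Lemma~\ref{lem:debias} applies with $A=\ell\rho(1+\ell\rho)$. Run Algorithm~\ref{alg} with
\[
\alpha_s=\frac4{s+3},\qquad\sigma_s=5I\ell\,\big(1+\ell D\alpha_s^{3/2}\big),
\]
but let $\sv_t$ be the average of $\lceil1+\|\su_{t-1}-\su_0\|^2/(\alpha_sD^2)\rceil$ independent copies of~\eqref{est:v}. By the Cauchy--Schwarz inequality,
\[
(1+\ell\rho)^2\le\big(1+\ell^2D^2\alpha_s^3\big)\Big(1+\frac{\|\su_{t-1}-\su_0\|^2}{\alpha_sD^2}\Big).
\]
Hence the hypothesis of Lemma~\ref{lem:epoch} holds.

Let $W_s=s(s+1)(s+2)(s+3)$ and $V_s=W_s\alpha_s^2\lambda_s$. Then $W_s(1-\alpha_s)=W_{s-1}$. The sequence $W_s\alpha_s^4$ is nondecreasing, and therefore so is $V_s$. Multiply the inequality of Lemma~\ref{lem:epoch} by $W_s$ and sum by parts, using $E_s\le4D^2$. For every $S'\le S$,
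\begin{equation}\label{eq:abel}
W_{S'}\Delta_{S'}+\frac14\sum_{s\le S'}V_sm_s\le4D^2V_{S'}.
\end{equation}
In particular,
\[
\Delta_S\le4D^2\alpha_S^2\lambda_S\le\frac{CI\epsilon}{\sqrt N}\Big(\frac\kappa{S^2}+\frac{\kappa^2}{\nu S^{7/2}}\Big).
\]
This is at most $\epsilon$ for some
\[
S=O\big(1+N^{-1/4}(I\kappa)^{1/2}+N^{-1/7}(I\kappa^2/\nu)^{2/7}\big).
\]

It remains to count the extra copies. Since $1/\alpha_s\le s$, epoch $s$ uses at most $N(2+sm_s/D^2)$ copies in expectation. The ratio $V_s/W_s$ is nonincreasing, so $V_{S'}/V_s\le W_{S'}/W_s\le16$ for $S'/2<s\le S'$. Then~\eqref{eq:abel} gives $\sum_{S'/2<s\le S'}m_s\le256D^2$. Summing over $S'=S,\lfloor S/2\rfloor,\lfloor S/4\rfloor,\dots$ yields $\sum_{s\le S}sm_s\le512SD^2$. Each copy has conditional expected cost at most $18$, so the total expected cost is $O(NS)$.

(b) Let $\tau=\lfloor c\tau_0\rfloor$ with $c$ small. Then $\tau\ge1$ once $\tau_0\ge1/c$. Use instance J with
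\[
L_0=\nu\tau/R,\qquad\omega=(\sqrt N/L_0)^{1/2}.
\]
We have $\nu/(24\sqrt\tau)\le L_0\le\nu/(8\sqrt\tau)$. Since $\tau\le c\nu^2$, this gives $L_0\ge C_0$, and hence $\omega\le N^{1/4}\le\sqrt K$. By Lemmas~\ref{lem:constants} and~\ref{lem:scale}, the rescaled instances have $LD/\epsilon=\nu$ and
\[
\ell D^2/\epsilon\le C\tau^2N^{1/4}L_0^{1/2}\le C\tau^{7/4}N^{1/4}\nu^{1/2}\le Cc^{7/4}\kappa\le\kappa.
\]
Enlarging $\ell_K$ gives equality. Lemma~\ref{lem:scale} now yields the lower bound $\Omega(N\tau_0)$.\hfill$\square$

\end{document}
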